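# Delay-Constrained Shortest Paths: Faster Approximation Schemes with Exact Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract** A real-time flow needs a path, and a rate on each of its arcs, that meet a worst-case deadline at minimum reservation cost. Frangioni, Galli and Scutellà gave an FPTAS with running time $O(n^2m^3/\varepsilon)$, on $n$ nodes and $m$ arcs, for the Equal Rate Allocation (ERA) version of this problem. We present three schemes that are faster in $n$ and $m$ and never violate the deadline. The first is randomized and treats the general problem, with unequal rates. It uses $\tilde O(m^{5/3}n^{2/3}/\varepsilon^3)$ expected arithmetic operations, whatever the numerical data. The other two are deterministic and cover both versions, and their bounds contain logarithms of the ranges of rates and costs. For fixed $\varepsilon$ and delays of polynomially bounded precision, the second takes near-linear time per distinct arc capacity. The third takes near-linear expected time overall, for fixed $\varepsilon$ and on every network, when the logarithm of the deadline is random with bounded density. Under the $k$-Cycle Hypothesis, the worst-case factor given by the number of capacities cannot be polynomially reduced, even for deciding feasibility.

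**Keywords** Delay-constrained Routing · Approximation Algorithms · Constrained Shortest Paths · Smoothed Analysis

**Mathematics Subject Classification** 90C35 · 90C59 · 68W25

## 1 Introduction

A network that promises an end-to-end delay to a flow has to decide where to route it and how much bandwidth to set aside on each link. Frangioni, Galli and Scutellà [1] studied this joint decision as the Single-Flow Single-Path Delay-Constrained Routing problem (SFSP-DCR). It contains the Constrained Shortest Path problem (CSP) and adds two difficulties: the rates are continuous, and one term of the delay depends on the smallest rate of the path. For the version where all arcs of the path receive the same rate (ERA-SFSP-DCR), they obtained an FPTAS with running time $O(n^2m^3/\varepsilon)$ [1, Theorem 3.2]. The general version has been attacked by conic models [1] and by decomposition [2], both aimed at practical performance.

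The classical schemes for CSP respect the delay bound and take about $mn/\varepsilon$ time [3, 4]. Approximation schemes are also known when each link offers several cost–delay pairs [5], and when the delay has a bottleneck term but the rates are fixed [6]. The natural way of using these tools for SFSP-DCR is to enumerate the smallest rate. Every value in the set $C$ of arc capacities has to be tried, so for fixed $\varepsilon$ this takes about $|C|mn$ time, which can reach $m^2n$. Recent algorithms for CSP are much faster [7], and that of Ashvinkumar [8] is near-linear. They approximate both criteria, however, so their output may miss the deadline.

We improve on the enumeration while keeping the deadline exact. We first show that the general SFSP-DCR has a randomized FPTAS using $\tilde O(m^{5/3}n^{2/3}/\varepsilon^3)$ operations on arbitrary data (Theorem 3.1). The gain comes from sharing work among all values of the smallest rate. We do this by combining node sampling [9] with a recursion over a known sequence of arc insertions, in the spirit of [10]. On dense graphs, and for fixed $\varepsilon$, the bound is $\tilde O(m^2)$, which is what the feasibility test of [1] alone may take.

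We then consider delays of bounded precision, which include integer data in the ERA case. For fixed $\varepsilon$, and up to logarithmic factors, both versions can then be approximated deterministically in $|C|m$ time (Theorem 4.1). The subroutine behind this result adapts the random clocks of [8]. Finally, following the idea of smoothed analysis [11], we show that a random deadline removes both the factor $|C|$ and the precision assumption, in expectation (Theorem 5.1). A reduction modeled on [12] indicates that the factor $|C|$ is needed in the worst case (Proposition 2.1). Our bounds have a higher power of $1/\varepsilon$ than that of [1]; the improvement is in the size of the network and in the generality of the problem.

## 2 The Delay-Constrained Routing Problem

Let $G=(N,A)$ be a connected directed graph without loops or parallel arcs, so that $n-1\le m\le n^2$, with an origin $s$ and a destination $d\ne s$. The flow has burst $\sigma\ge0$, rate $\rho>0$, packet size $L>0$ and deadline $\delta>0$. Each arc $a$ has a unit cost $f_a>0$, a capacity $c_a\ge\rho$, and a fixed delay $l_a\ge0$. The latter collects all terms that do not depend on the rate, and is written $l'_{ij}$ in [1].

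### 2.1 Delay Modeling

A *solution* is a simple $s$-$d$ path $P$ with rates $r_a\in[\rho,c_a]$ for $a\in P$. Its cost and its delay are, respectively,

$$\sum_{a\in P}f_ar_a\qquad\text{and}\qquad \frac{\sigma}{\min_{a\in P}r_a}+\sum_{a\in P}\Big(\frac{L}{r_a}+l_a\Big). \tag{1}$$

It is *feasible* if its delay is at most $\delta$. In ERA-SFSP-DCR the rates must also be equal. For the version under consideration, $\mathrm{opt}(\delta)$ denotes the least cost of a feasible solution, or $\infty$ if there is none. A feasible solution of cost at most $(1+\varepsilon)\,\mathrm{opt}(\delta)$ is *$\varepsilon$-optimal*; we take $0<\varepsilon\le1$.

Raising a rate never increases the delay. The delay of a path $P$ is thus smallest at the *full rates*. These are $r_a=c_a$ in the general version, and $r_a=c(P):=\min_{a'\in P}c_{a'}$ under ERA.

As in [1], running times count arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$ only. The notation $\tilde O_U$ also hides powers of $\log U$, where

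$$U:=\max\{2,\ c_{max}/\rho,\ f_{max}/f_{min}\}.$$

Our auxiliary networks may have parallel arcs. Each of their arcs $e$ has a cost $b_e>0$ and a delay $t_e\ge 0$, and $b(Y)$, $t(Y)$ denote the sums along a walk $Y$.

### 2.2 Feasibility of SFSP-DCR

Feasibility is essentially a quickest path problem [13], and takes $|C|$ shortest path computations [1]. For each $r\in C$, one deletes the arcs with $c_a<r$ and gives the others length $L/c_a+l_a$, or $L/r+l_a$ under ERA. The $s$-$d$ distance is then compared with $\delta-\sigma/r$. The total time is $\tilde O(|C|m)$.

A much faster test would speed up cycle detection. The following construction adapts the reduction of [12] for partially dynamic shortest paths.

**Proposition 2.1** *Let $0<\zeta\le\xi\le1$. Suppose that, for one of the two versions, feasibility can be decided in $O(m^{1+\xi-\zeta})$ time whenever $|C|\le m^\xi$, $U\le m$, and $\delta$, $l_a$, $L/c_a$, $\sigma/c_a$ are integers at most $m^2$. Then, for every fixed $k\ge3$, a directed $k$-cycle in a graph with $m$ arcs can be detected in randomized time $O(m^{2-\zeta})$.*

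*Proof* We may assume that $m$ is large and that no node is isolated. As in [14], color the nodes at random with $0,\dots,k-1$, and keep the arcs along which the color increases by one modulo $k$. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of repetitions suffices.

Split each node $u$ of color $0$ into $u$, with the outgoing arcs, and $u'$, with the incoming ones. Every path from such a node $u$ to a primed node has $k$ arcs, and the $u$-$u'$ paths are the surviving $k$-cycles. Divide the nodes of color $0$ into $O(m^{1-\xi})$ groups of at most $m^\xi$ nodes.

For a group $u_1,\dots,u_g$, set $L=1$ and $\rho=1/g$. Set $\sigma=2$ in the general version and $\sigma=k+2$ under ERA. Add arcs $(s,u_i)$ and $(u_i',d)$ with capacity $1/i$ and fixed delay $\sigma(g-i)+1$. All other arcs have capacity and fixed delay $1$, and all unit costs are $1$. Pad with useless arcs until there are at least $m$.

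At full rates, a path through $u_i$ and $u_j'$ has delay

$$|i-j|+4g+2k+2\quad\text{(general)},\qquad (k+2)\big(|i-j|+2g+1\big)\quad\text{(ERA)},$$

because $2\max\{i,j\}-i-j=|i-j|$. Let $\delta$ be the value for $i=j$. The instance is then feasible exactly when a surviving cycle meets the group. Testing all groups takes $O(m^{2-\zeta})$ time. □

The $k$-Cycle Hypothesis [12, Hypothesis 1.2] states that no single $\zeta>0$ allows $O(m^{2-\zeta})$ time for all $k$. If it holds for randomized algorithms, in the model in which time is counted, then no algorithm that returns feasible solutions is polynomially faster than $|C|m$, whatever its approximation ratio. This is only conditional evidence, and other hypotheses of the same kind have recently been refuted [15]. None of our algorithms relies on it.

## 3 The General Data Case

This section concerns the general version, with no assumption on the numerical data. We write $\mathrm{opt}$ for $\mathrm{opt}(\delta)$.

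### 3.1 Estimating the Optimal Value

Before discretizing the rates we need the order of magnitude of $\mathrm{opt}$. The last step of the following proof is a standard random elimination (cf. [16]).

**Lemma 3.1** *In $\tilde O(m^2)$ expected time one can either detect infeasibility or find $y$ with $y\le \mathrm{opt}\le n^2y$.*

*Proof* Run the test of Sect. 2.2, and suppose that the instance is feasible. Let $B_0$ be the minimum of $\max_{a\in P}f_ar_a$ over the feasible solutions. Since $B_0\le\mathrm{opt}\le nB_0$, it suffices to find $y$ with $y\le B_0\le ny$.

Put $x_a(B):=\min\{c_a,B/f_a\}$, and call $a$ *usable* if $x_a(B)\ge\rho$. Then $B\ge B_0$ if and only if the usable arcs, with capacities $x_a(B)$, form a feasible instance. This can be tested in $\tilde O(m^2)$ time.

Perform a binary search among the $O(m^2)$ numbers $f_a\rho$ and $f_ac_{a'}$, whose extremes enclose $B_0$. If $B_0$ is the smallest of them, we are done. Otherwise we find consecutive ones with $B^-<B_0\le B^+$.

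For $B\in(B^-,B^+)$, the set of usable arcs and the order of the values $x_a(B)$ do not change. Moreover, each $1/x_a(B)$ equals $1/c_a$ throughout the interval, or $f_a/B$ throughout the interval. For a usable arc $a$, let $G_a$ consist of the usable arcs $a'$ with $x_{a'}(B)\ge x_a(B)$, with delays $L/x_{a'}(B)+l_{a'}$. Add a new origin, joined to $s$ by an arc of delay $\sigma/x_a(B)$.

An origin-destination path $P$ of $G_a$ has at most $n$ arcs. Its delay is $\lambda(P)+\mu(P)/B$, for nonnegative arc weights $\lambda,\mu$ that do not depend on $B$. A value $B\in(B^-,B^+)$ satisfies $B\ge B_0$ exactly when this delay is at most $\delta$ for some $a$ and $P$. Define

$$B_a:=\inf\{B>0:\ \lambda(P)+\mu(P)/B\le\delta\text{ for some path }P\text{ of }G_a\},\qquad B^*:=\min_aB_a .$$

It follows that $B^*>B^->0$ and $B_0=\min\{B^+,B^*\}$. In particular, no path has both $\mu(P)=0$ and $\lambda(P)\le\delta$. Hence $B_a$ is the minimum of $\mu(P)/(\delta-\lambda(P))$ over the paths of $G_a$ with $\lambda(P)<\delta$, or $\infty$ if there is none.

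Let $y_a$ be the same minimum with $\mu(P)$ replaced by the largest $\mu$-weight on $P$, so that $y_a\le B_a\le ny_a$. Computing $y_a$ takes one shortest path computation, with lengths $\lambda$, for each possible largest weight. This is $\tilde O(m^2)$ time. For $z\in(0,\infty]$, a single computation decides whether $B_a<z$, since this means that some path has $\lambda(P)+\mu(P)/z<\delta$.

Start from the set of usable arcs. While it is nonempty, draw $a$ from it uniformly, compute $y_a$, and remove all $a'$ with $B_{a'}\ge y_a$. A round takes $\tilde O(m^2)$ time. It removes every $a'$ with $B_{a'}\ge B_a$, hence at least half of the set in expectation. The expected number of rounds is therefore $O(\log m)$.

The successive values $y_a$ decrease, so the last one, $y^*$, satisfies $y^*\le B^*\le ny^*$. We return $y:=\min\{B^+,y^*\}$. □

### 3.2 Discretizing the Rates

Let $\alpha:=\varepsilon/5$ and $z_i:=(\alpha y/n)(1+\alpha)^i$ for $i=0,1,\dots$, stopping at the first value that is at least $n^2y$. For each arc $a$ and each $i$ with $\min\{c_a,z_i/f_a\}\ge\rho$, create a copy $e$ of $a$ with

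$$x_e:=\min\{c_a,z_i/f_a\},\qquad b_e:=z_i,\qquad t_e:=L/x_e+l_a .$$

Here $x_e$ is the rate of the copy, and $b_e\ge f_ax_e$. There are $M=\tilde O(m/\varepsilon)$ copies. Number them $e_1,\dots,e_M$ by nonincreasing rate, and let $H_j$ be the network formed by the first $j$.

Consider an $s$-$d$ walk $Y$ of $H_j$ with

$$t(Y)+\sigma/x_{e_j}\le\delta. \tag{2}$$

All its rates are at least $x_{e_j}$. Thus any simple $s$-$d$ path made of arcs of $Y$ is a feasible solution of cost at most $b(Y)$.

Conversely, fix an optimal solution. Replace each of its arcs $a$ by the copy with the least $z_i\ge f_ar_a$. No rate decreases, and $z_i\le(1+\alpha)f_ar_a+z_0$. We obtain a simple path $P^*$ with

$$b(P^*)\le(1+2\alpha)\,\mathrm{opt}\le 2n^2y. \tag{3}$$

If $j^*$ is the largest index of an arc of $P^*$, then $P^*$ lies in $H_{j^*}$ and satisfies (2) for $j=j^*$.

We therefore face $M$ instances of CSP, each differing from the previous one by a single arc. We shall solve them together.

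### 3.3 Sharing the Work Among the Minimum Rates

Let $\ell:=\lceil\log_2n\rceil$ and $\beta:=\alpha/(2(\ell+2)^2)$. To *trim* a list of walks with the same two distinct ends, first discard those of cost above $4n^2y$. Then keep one walk of least delay in each cost class $[z_0(1+\beta)^k,\,z_0(1+\beta)^{k+1})$. A trimmed list has $\tilde O(1/\varepsilon)$ entries. Each walk is stored with its cost and its delay, either as a single arc or as two pointers to walks of which it is the concatenation.

A list *$\theta$-covers* a subpath $Q$ of $P^*$ if it contains a walk $Y$, with the same ends, such that

$$t(Y)\le t(Q)\qquad\text{and}\qquad b(Y)\le\theta\, b(Q).$$

No error is allowed in the delay. For $\theta\le2$, by (3), such a list still $\theta(1+\beta)$-covers $Q$ after trimming.

For $S\subseteq N$, a *table for $(j,S)$* holds a trimmed list of $u$-$v$ walks of $H_j$ for all distinct $u,v\in S$. It is *$\theta$-accurate* if it $\theta$-covers every subpath of $P^*$ that lies in $H_j$ and has both ends in $S$. Restricting a table to a subset of $S$ preserves its accuracy.

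**Lemma 3.2**

*(i) A table for $(i,S)$ can be built in $\tilde O\big((|S|mh+|S|^3)/\varepsilon^2\big)$ time, for a given integer $h\ge1$. It is $(1+\beta)^{\ell+3}$-accurate if $S$ contains one of every $h$ consecutive nodes of $P^*$.*

*(ii) Let $S$ contain the ends of $e_{i+1},\dots,e_j$. A table for $(i,S)$ can be updated to one for $(j,S)$ in $\tilde O(|S|^3/\varepsilon^2+j-i)$ time. If the former is $\theta$-accurate with $\theta\ge1$, the latter is $\theta(1+\beta)^{\ell+1}$-accurate, provided that this number is at most $2$.*

*Proof* Both procedures end with $\ell$ *doubling rounds*. In a round, each $u$-$v$ list is extended by all concatenations of a listed $u$-$w$ walk and a listed $w$-$v$ walk, for $w\in S\setminus\{u,v\}$, and is then trimmed. A round takes $\tilde O(|S|^3/\varepsilon^2)$ time.

Let $Q$ be a subpath of $P^*$ with ends in $S$. Cut it at its nodes in $S$, obtaining at most $n\le2^\ell$ *pieces*. Suppose that each piece is $\theta'$-covered before the rounds. By induction, after $k$ rounds every sequence of at most $2^k$ consecutive pieces is $\theta'(1+\beta)^k$-covered, as long as this factor is at most $2$. Hence $Q$ is $\theta'(1+\beta)^\ell$-covered at the end. It remains to cover the pieces.

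(i) For each $B\in\{z_0,2z_0,4z_0,\dots\}$ with $B\le4n^2y$, give arc $e$ the positive integer cost $\lceil b_eh/(\beta B)\rceil$. From each $u\in S$, run the usual dynamic program in $H_i$. It finds a least-delay walk to each node for each integer cost up to $h/\beta+h$, in $O((M+n)h/\beta)$ time. Collect the walks that end in $S$, and trim the lists.

Under the assumption on $S$, a piece $Q'$ lying in $H_i$ has at most $h$ arcs. Take $B$ with $b(Q')\le B<2b(Q')$. The integer cost of $Q'$ is at most $b(Q')h/(\beta B)+h\le h/\beta+h$. The walk found for that integer cost has delay at most $t(Q')$, and cost at most $b(Q')+\beta B\le(1+\beta)^2b(Q')$. After trimming, $Q'$ is $(1+\beta)^3$-covered.

(ii) Add $e_{i+1},\dots,e_j$ to the lists and trim. These arcs have both ends in $S$, so a piece lying in $H_j$ either is one of them or lies in $H_i$. In both cases it is now $\theta(1+\beta)$-covered. □

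Building a table is expensive, while updating a small one is cheap. Balancing the two gives the first scheme.

**Theorem 3.1** *SFSP-DCR admits a randomized FPTAS with expected time complexity $\tilde O(m^{5/3}n^{2/3}/\varepsilon^3)$, independent of the numerical data. It always decides feasibility correctly. On a feasible instance it always returns a feasible solution, which is $\varepsilon$-optimal with probability at least $1-1/n^2$.*

*Proof* Apply Lemma 3.1 and construct the networks $H_j$. This fixes $P^*$. Put

$$q:=\lceil(mn)^{1/3}\rceil\le n,\qquad h:=\lceil n/q\rceil .$$

Form a set $R$ by drawing $3q\ell$ nodes independently and uniformly. It misses $h$ given nodes with probability $(1-h/n)^{3q\ell}\le n^{-3}$. Hence, with probability at least $1-1/n^2$, it contains one of every $h$ consecutive nodes of $P^*$. In that case we call $R$ *good*.

For $i<j$, let $S(i,j)$ consist of $s$, $d$ and the ends of $e_{i+1},\dots,e_j$. The procedure $\mathrm{Scan}(i,j)$ receives a table for $(i,S(i,j))$ and works as follows.

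1. If $j=i+1$, it updates the table to index $j$, records the listed $s$-$d$ walks that satisfy (2), and returns.
2. Otherwise it sets $k:=\lfloor(i+j)/2\rfloor$ and calls $\mathrm{Scan}(i,k)$ on a copy of the table restricted to $S(i,k)$.
3. It then updates its own table to index $k$, restricts it to $S(k,j)$, and calls $\mathrm{Scan}(k,j)$.

Divide the indices into $\lceil M/q\rceil$ blocks $\{i+1,\dots,j\}$ of at most $q$ indices. For each block, build a table for $(i,R\cup S(i,j))$ by Lemma 3.2(i), restrict it to $S(i,j)$, and call $\mathrm{Scan}(i,j)$.

Finally, take the cheapest recorded walk. Find its set of arcs by following the pointers, visiting each stored walk at most once, and return a simple $s$-$d$ path within this set. By (2), the result is feasible. If no walk was recorded, return the solution found by the feasibility test.

Suppose that $R$ is good. The table inspected for index $j^*$ results from one construction and at most $\ell+1$ updates. Its accuracy is therefore

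$$(1+\beta)^{\ell+3+(\ell+1)^2}\le(1+\beta)^{(\ell+2)^2}\le\exp(\alpha/2)\le1+\alpha .$$

So it lists an $s$-$d$ walk of delay at most $t(P^*)$ and cost at most $(1+\alpha)b(P^*)$. This walk satisfies (2) and is recorded. By (3), its cost is at most $(1+\alpha)(1+2\alpha)\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}$.

For one block, the construction has $|S|=\tilde O(q)$ and takes $\tilde O((mn+q^3)/\varepsilon^2)$ time. At depth $p$ of the recursion there are at most $2^p$ calls, each on $O(q/2^p+1)$ nodes, so all calls take $\tilde O(q^3/\varepsilon^2)$ time. Since $q^3=O(mn)$, the total over the blocks is

$$\tilde O\Big(\frac{m}{\varepsilon q}\cdot\frac{mn}{\varepsilon^2}\Big)=\tilde O\big(m^{5/3}n^{2/3}/\varepsilon^3\big).$$

This dominates the time of Lemma 3.1, because $m\le n^2$. □

The argument does not apply under ERA. There, changing the rate changes the delay of every arc, so the tables cannot be reused. The next two sections cover both versions.

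## 4 The Bounded Precision Case

We now make each value of the minimum rate cheap to examine. From here on, $\nu:=2$ for ERA-SFSP-DCR and $\nu:=3$ for SFSP-DCR.

### 4.1 A Fixed Minimum Rate

We need a near-linear test for CSP whose running time is only logarithmic in the inverse of the delay tolerance. The time in [8] is polynomial in it. Three ideas in the proof below come from [8]: a random counter that tracks the cost, one Dijkstra-like pass per value of the counter, and the extraction of a path by conditional expectations. We keep no counter for the delay. Instead we minimize the expected delay plus an exponential penalty on the cost counter.

**Lemma 4.1** *Consider a network with $n$ nodes and $M$ arcs, and let $B,T>0$ and $\alpha,\eta\in(0,1]$. In $O\big(\alpha^{-2}\log(2/\eta)\,(M+n\log n)\big)$ time one can either find an $s$-$d$ path of cost at most $(1+\alpha)B$ and delay at most $(1+\eta)T$, or conclude that none has cost at most $B$ and delay at most $T$.*

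*Proof* Let $\gamma:=\alpha/6$ and $\Lambda:=\lceil\log_2(4/\eta)\rceil$. Rescale delays and costs so that $T=1$ and $B=\Lambda/\gamma^2$. Delete the arcs that leave $d$ or cost more than $B$. Write $b_e=k_e+p_e$, with $k_e$ an integer and $0\le p_e<1$. Set

$$J:=\lceil(1+\gamma)B\rceil,\qquad \Phi(j):=\tfrac{\eta}{2}(1+\gamma)^{j-J},$$

and let $K=O(\Lambda/\gamma^2)$ be the least integer with $\Phi(K)\ge3$. We shall use $\ln(1+\gamma)\ge\gamma/(1+\gamma)$ and $-\ln(1-\gamma)\le\gamma/(1-\gamma)$.

*The labels.* Put $V(u,j):=3$ for all nodes $u$ and all $j\ge K$. For an arc $e=(u,v)$, define

$$F_e(j):=t_e+(1-p_e)V(v,j+k_e)+p_e\max\{V(v,j+k_e),\,V(v,j+k_e+1)\}.$$

For $j=K-1,\dots,0$, compute $V(\cdot,j)$ as follows. The tentative label of $d$ is $\min\{3,\Phi(j)\}$. That of $u\ne d$ is the minimum of $3$ and of the values $F_e(j)$ on its outgoing arcs with $k_e\ge1$, which are already known. Repeatedly make a smallest tentative label permanent, say that of $v$. Then offer the label $F_e(j)$ to each nonpermanent $u$ having an arc $e=(u,v)$ with $k_e=0$.

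For such arcs $F_e(j)\ge V(v,j)$. Labels thus become permanent in nondecreasing order, as in Dijkstra's algorithm (cf. [17]). Two properties follow, for $j<K$:

- (a) $V(u,j)\le F_e(j)$ for every arc $e$ leaving $u$.
- (b) If $u\neq d$ and $V(u,j)<3$, equality holds for a stored arc $e=(u,v)$. If this arc has $k_e=0$, then $v$ became permanent before $u$.

Each value of $j$ takes $O(M+n\log n)$ time.

*Rejection.* We claim that, for every $u$-$d$ path $P$ and every $j\ge0$,

$$V(u,j)\le t(P)+\Phi(j)\exp(\gamma\, b(P)). \tag{4}$$

This is clear if $u=d$ or $j\ge K$. Otherwise, let $e$ be the first arc of $P$ and $P'$ the remainder. Use (a), induction on the number of arcs, and the fact that the right-hand side of (4) increases with $j$. This gives

$$V(u,j)\le t(P)+\Phi(j)\exp(\gamma\, b(P'))\,(1+\gamma)^{k_e}(1+\gamma p_e).$$

The product of the last two factors is at most $\exp(\gamma b_e)$, which proves (4).

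Now $(1+\gamma)^J\ge\exp(\gamma B)$. So a path of cost at most $B$ and delay at most $1$ forces $V(s,0)\le1+\eta/2$. If this inequality fails, we reject.

*Extraction.* Otherwise we grow a walk $Y$ from $s$. We keep its last node $u$, a counter $j$, initially $0$, and a number $Z$, initially $\eta/2$. We maintain

$$t(Y)+V(u,j)+Z\le1+\eta\le2. \tag{5}$$

In particular, $V(u,j)<3$ and $j<K$. While $u\ne d$, append the stored arc $e$ of (b), and replace $(j,Z)$ by one of

$$\Big(j+k_e,\ \frac{Z}{1-\gamma p_e}\Big),\qquad\Big(j+k_e+1,\ \frac{(1-\gamma)Z}{1-\gamma p_e}\Big).$$

With weights $1-p_e$ and $p_e$, the new values of $Z$ average to $Z$, and the new labels average to at most $F_e(j)-t_e=V(u,j)-t_e$. One of the two choices therefore preserves (5), and we take it. The counter never decreases, and by (b) no node repeats while it is constant. We thus reach $d$ within $nK$ steps, with $t(Y)\le1+\eta$.

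It remains to bound the cost. A step that adds $i$ to the counter multiplies $Z$ by

$$\frac{(1-\gamma)^{i}}{(1-\gamma)^{k_e}(1-\gamma p_e)}\ \ge\ (1-\gamma)^i\exp(\gamma b_e).$$

At the end, (5) hence gives both $\frac\eta2(1-\gamma)^j\exp(\gamma\, b(Y))\le Z\le2$ and $\Phi(j)=V(d,j)\le2$. Take logarithms, and use $\ln(4/\eta)\le\gamma^2B$ and $1\le\gamma^2B$. We obtain

$$b(Y)\le\gamma B+\frac{j}{1-\gamma},\qquad j\le J+\gamma(1+\gamma)B\le(1+2\gamma+2\gamma^2)B .$$

As $\gamma\le1/6$, we have $1+2\gamma+2\gamma^2\le(1+4\gamma)(1-\gamma)$. Thus $b(Y)\le(1+5\gamma)B\le(1+\alpha)B$. Removing the cycles of $Y$ yields the required path. □

### 4.2 Choosing the Minimum Rate

Every solution has cost between $f_{min}\rho$ and $nU^2f_{min}\rho$. For $\alpha\in(0,1]$, the *budgets* are the numbers

$$B_i:=f_{min}\rho\,(1+\alpha)^i,\qquad i=0,\dots,I, \tag{6}$$

where $I=\tilde O_U(1/\alpha)$ is the first index with $B_I\ge nU^2f_{min}\rho$.

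**Proposition 4.1** *For either version and any $\eta\in(0,1]$, one can either find a solution of delay at most $(1+\eta)\delta$ and cost at most $(1+\varepsilon)\,\mathrm{opt}(\delta)$, or conclude that $\mathrm{opt}(\delta)=\infty$, in time*

$$\tilde O_U\big(\min\{|C|+1/\varepsilon,\ 1/\eta\}\cdot m\,\varepsilon^{-\nu}\log(2/\eta)\big).$$

*Proof* Let $\alpha:=\varepsilon/8$. For $r\in[\rho,c_{max}]$, define a network $H(r)$ on the arcs with $c_a\ge r$. Under ERA, each of them has one copy, of rate $r$. In the general version, it has one copy for each distinct rate $\min\{c_a,r(1+\alpha)^i\}$, $i\ge0$. A copy of $a$ with rate $x$ has cost $f_ax$ and delay $L/x+l_a$. There are $\tilde O_U(m\varepsilon^{2-\nu})$ copies. An $s$-$d$ path $P$ of $H(r)$ is a solution of cost $b(P)$ and delay at most $t(P)+\sigma/r$.

Let $\Gamma(\xi)$ be the set of numbers $\rho(1+\xi)^i\le c_{max}$, $i\ge0$. Put $R:=C\cup\Gamma(\alpha)$ if $|C|+1/\varepsilon\le1/\eta$, and $R:=\Gamma(\eta/3)$ otherwise. We claim that, if the instance is feasible, some $r\in R$ and some path $P$ of $H(r)$ satisfy

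$$b(P)\le(1+\alpha)^2\,\mathrm{opt}(\delta),\qquad t(P)+\sigma/r\le(1+\eta/3)\delta. \tag{7}$$

To see this, take an optimal solution with path $P^*$ and minimum rate $r^*$.

- If $R=C\cup\Gamma(\alpha)$, let $r$ be its least element with $r\ge r^*$. Then $r\le c(P^*)$ and $r\le(1+\alpha)r^*$. Raise to $r$ the rates below it, and round all rates up to those of $H(r)$. Each operation multiplies the cost by at most $1+\alpha$, and no term of (1) increases.
- If $R=\Gamma(\eta/3)$, let $r$ be its largest element with $r\le r^*$, so that $1/r\le(1+\eta/3)/r^*$. Under ERA, lower the common rate to $r$. In the general version, round all rates up to those of $H(r)$.

In both cases (7) holds.

For each $r\in R$ with $T_r:=(1+\eta/3)\delta-\sigma/r>0$, apply Lemma 4.1 to $H(r)$, with $T=T_r$ and delay tolerance $\eta/3$. Any path returned is a solution of delay at most

$$(1+\eta/3)T_r+\sigma/r\le(1+\eta/3)^2\delta\le(1+\eta)\delta.$$

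If the budget $B_I$ is rejected, discard $r$. Otherwise, find by bisection an index $i$ such that $B_i$ yields a path, and either $i=0$ or $B_{i-1}$ is rejected. Return the cheapest path obtained over all $r$, or report infeasibility if there is none.

For the value $r$ in (7), no budget $B\ge b(P)$ is rejected. Hence $B_i\le(1+\alpha)b(P)$, and the path found costs at most $(1+\alpha)^4\,\mathrm{opt}(\delta)\le(1+\varepsilon)\,\mathrm{opt}(\delta)$. There are $O(|R|\log I)$ calls to Lemma 4.1, which gives the time bound. □

For $\eta=\varepsilon$ this is a near-linear scheme that may exceed the deadline by a factor $1+\varepsilon$. To remove the excess, we say that an instance has *precision* $W\ge2$ if $\delta c_{max}/L\le W$ and no path at full rates has delay in $(\delta,(1+1/W)\delta]$.

**Theorem 4.1** *On instances with a given precision $W$, ERA-SFSP-DCR and SFSP-DCR admit a deterministic FPTAS with time complexity*

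$$\tilde O_U\big((|C|+1/\varepsilon)\,m\,\varepsilon^{-\nu}\log W\big).$$

*Proof* Let $\alpha:=\varepsilon/3$. Apply Proposition 4.1 with accuracy $\alpha$ and $\eta:=\alpha/W$. If it returns a solution, multiply each rate by $1+\alpha$ and cap it at the full rate. Under ERA the rates remain equal. The cost is at most $(1+\alpha)^2\,\mathrm{opt}(\delta)\le(1+\varepsilon)\,\mathrm{opt}(\delta)$, and no term of the delay increases.

If all rates are now full, the delay is at most $(1+1/W)\delta$, and hence at most $\delta$ by the definition of precision. Otherwise some rate $r_a$ has become $(1+\alpha)r_a\le c_{max}$. The delay has then decreased by at least

$$\frac{L}{r_a}-\frac{L}{(1+\alpha)r_a}\ \ge\ \frac{\alpha L}{c_{max}}\ \ge\ \eta\delta .$$

In both cases the solution is feasible. □

A valid $W$ is easy to obtain. Under ERA, suppose that $\delta$, $\sigma$, $L$, $l_a$ and $c_a$ are integers at most $D$. The full-rate delay of $P$ is then a multiple of $1/c(P)$, and $W=2D^2$ works. For such data and fixed $\varepsilon$, the factor $n^2m^3$ of [1] becomes $|C|m\le m^2$, up to logarithmic factors.

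In either version, $W=2\delta D$ works when $D$ is a common denominator of $\delta$ and of all $l_a$, $L/c_a$ and $\sigma/c_a$. Thus $\log W$ is polynomial in the input size for all rational data. It is $O(\log m)$ on the instances of Proposition 2.1, so the upper and the conditional lower bound match there for fixed $\varepsilon$. With unequal rates and many unrelated capacities, however, $\log D$ can grow linearly with $|C|$. Theorem 3.1 avoids this dependence.

## 5 The Random Deadline Case

The instances of Proposition 2.1 are hard because the optimal value can jump right at the deadline. On any fixed network, few deadlines are close to a large jump. We can therefore start with a coarse tolerance, and refine it only until the solution found is certified.

**Theorem 5.1** *For either version there is a deterministic algorithm that, whenever it stops, returns an $\varepsilon$-optimal solution or correctly reports infeasibility. Let all data except $\delta$ be fixed arbitrarily, and let $\ln\delta$ be random with density at most $\phi$, where $\phi\ge1$ is unknown to the algorithm. Then the algorithm stops with probability one, in expected time $\tilde O_U(\phi\, m/\varepsilon^{\nu+1})$.*

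*Proof* Let $\alpha:=\varepsilon/7$. In round $k=0,1,\dots$, set $\eta:=2^{-k}$ and apply Proposition 4.1 twice, with accuracy $\alpha$ and tolerance $\eta$. The first call has deadline $\delta$ and the second has deadline $\delta/(1+\eta)$. Let $z^-$ and $z^+$ be the costs returned, with $\infty$ standing for a report of infeasibility. Then

$$\mathrm{opt}((1+\eta)\delta)\le z^-\le(1+\alpha)\,\mathrm{opt}(\delta),\qquad z^+\le(1+\alpha)\,\mathrm{opt}(\delta/(1+\eta)). \tag{8}$$

If $z^-=\infty$, stop and report infeasibility. Otherwise, if $z^+\le(1+\alpha)^2z^-$, stop and return the second solution. Its delay is at most $\delta$, and its cost is at most $(1+\alpha)^3\,\mathrm{opt}(\delta)\le(1+\varepsilon)\,\mathrm{opt}(\delta)$. This proves correctness.

Suppose that round $k$ does not stop. By (8), $\mathrm{opt}((1+\eta)\delta)$ is finite and

$$(1+\alpha)\,\mathrm{opt}((1+\eta)\delta)<\mathrm{opt}(\delta/(1+\eta)).$$

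Hence one of the budgets (6) satisfies $\mathrm{opt}((1+\eta)\delta)\le B_i<\mathrm{opt}(\delta/(1+\eta))$. Put $\delta_i:=\inf\{\delta':\mathrm{opt}(\delta')\le B_i\}$. Since $\mathrm{opt}$ is nonincreasing, we get $|\ln\delta-\ln\delta_i|\le\ln(1+\eta)\le2^{-k}$.

The $I+1$ numbers $\delta_i$ do not depend on $\delta$. Round $k+1$ is therefore executed with probability at most $2\phi(I+1)2^{-k}$, which tends to zero.

With $D:=|C|+1/\varepsilon$, round $k$ takes $\tilde O_U(m\varepsilon^{-\nu})\cdot(k+1)\min\{D,2^k\}$ time. Moreover,

$$\sum_{k\ge0}2^{-k}(k+1)\min\{D,2^k\}=O(\log^2D).$$

Since $I=\tilde O_U(1/\varepsilon)$, the expected time is as stated. □

For example, if $\delta$ is uniform in $[(1-\xi)\delta_0,\delta_0]$ with $0<\xi<1$, one can take $\phi=1/\xi$. Feasibility and $\varepsilon$-optimality always refer to the deadline actually drawn. Only the running time is averaged.

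## 6 Conclusions

An exact deadline does not require a classical CSP approximation for every possible minimum rate. With unequal rates, these subproblems can share their work, whatever the data. With delays of bounded precision, each takes near-linear time in both versions. For fixed $\varepsilon$, approximation then costs as much as the known feasibility test, up to logarithmic factors. With a random deadline, the expected total time is near-linear.

Several questions remain. We do not know whether Theorem 3.1 can be improved to $\tilde O(m^2)$ on sparse graphs for fixed $\varepsilon$, or whether its bound holds under ERA. We have not tried to minimize the powers of $1/\varepsilon$. Finally, the results are theoretical, and a computational comparison with the methods of [1, 2] remains to be done.
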